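# Margin Conditions in Place of Gaps for Reinforcement Learning with Linear $Q^*$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sample complexity of horizon-$H$ reinforcement learning with a simulator when the only structure is that the optimal action-value function $Q^*$ is linear in $d$ features. This complexity is exponential in $\min\{d,H\}$ in general. It is polynomial if every state has a uniform gap between optimal and suboptimal actions, but continuous-state problems typically have no such gap. We determine what happens when near ties are allowed but improbable, as expressed by a margin condition with exponent $\alpha$. First, if the condition holds under each transition law, then *every* $\alpha>0$ gives polynomial complexity, namely $(dH^2)^{1/\alpha}$ up to logarithms and a polynomial whose degree does not depend on $\alpha$. Second, if it holds only under the state distribution of each policy, as is customary, the logarithm of the complexity is $\min\{d,H/(1+\alpha)\}$ up to a logarithmic factor, so *no* fixed finite $\alpha$ suffices. Third, if each transition produces a near tie with probability at most $\bar p$, the corresponding quantity is $\min\{d,H,(\bar p^2H^2d)^{1/3}\}$, which places the threshold of tractability at $\bar p\approx1/(H\sqrt d)$. Our algorithms only restart from states already visited, while our lower bounds allow arbitrary queries. We extend the algorithms to classes of bounded eluder dimension.

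## 1 Introduction

Linear realizability of $Q^*$ is the most direct analogue in reinforcement learning (RL) of a well-specified linear regression. By itself it does not permit efficient learning: Weisz et al. (2021) showed that $2^{\Omega(\min\{d,H\})}$ queries to a generative model can be necessary. There is one well-known remedy that needs neither deterministic dynamics nor further realizability. If every suboptimal action, at every state, loses at least a fixed amount, then polynomially many queries suffice (Du et al., 2020a; Li et al., 2021).

A uniform gap, however, excludes many of the problems that call for function approximation. When $Q^*$ is continuous in the state, the gap vanishes as one approaches a boundary where the optimal action changes. In classification, the standard substitute is a *margin condition*, which bounds the probability of a gap below $\delta$ by a multiple of $\delta^\alpha$. In RL, such conditions are known to accelerate the convergence of the regret once $Q^*$ can be estimated (Farahmand, 2011; Hu et al., 2021). To our knowledge, it has been open whether they can take over the other role of the gap, which is to make learning tractable at all.

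In this paper, we settle this question with upper and lower bounds. The answer depends on the distribution under which near ties are rare. If they are rare after each state-action pair, any positive exponent gives a polynomial bound, and we find the leading term of its degree as $\alpha\to0$. If they are rare only on average over each policy's trajectories, the complexity remains exponential, with the horizon divided by $1+\alpha$. We also characterize the complexity as a function of the near-tie probability at a single scale. The polynomial bound under a gap and the exponential bound without one are the two endpoints of this characterization. Throughout, complexity is measured in the worst case over finite action sets of any size.

### 1.1 Set Up

We consider an episodic Markov decision process (MDP) with horizon $H\ge2$, disjoint measurable layers of states $\mathcal S_1,\dots,\mathcal S_H$, and a finite action set $\mathcal A$. A pair $z=(s,a)$ in layer $h$ yields a random reward in $[0,1]$ and, if $h<H$, a state in $\mathcal S_{h+1}$ with law $P(z)$. We add a root pair $z_0$ in layer $0$, with no reward, for which $P(z_0)$ is the initial distribution.

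We write $\mathbb E^\pi_z$ and $\mathbb P^\pi_z$ for trajectories that start at $z$ and then follow $\pi$. The expected total reward is $Q^\pi(z)$. Let $Q^*=\sup_\pi Q^\pi$, $V^*(s)=\max_aQ^*(s,a)$, $V^\pi=Q^\pi(z_0)$, and $V^*=Q^*(z_0)$.

**Assumption 1 (Realizability).** There are features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|\le1$ and an unknown $\theta$ with $\|\theta\|\le B$ such that $Q^*(s,a)=\langle\phi(s,a),\theta\rangle$ for all $s,a$. Here $B\geq1$ is known.

This assumption is in force except in Section 5. Define the gap of an action and the margin of a state by
$$g(s,a)=V^*(s)-Q^*(s,a),\qquad \Delta(s)=\min\{g(s,a):g(s,a)>0\},$$
with $\min\emptyset=\infty$. We measure the frequency of near ties in two ways:
$$p(\delta)=\sup_z\ \mathbb P_{s\sim P(z)}(\Delta(s)\le\delta),\qquad q(\delta)=\sup_\pi\max_h\ \mathbb P^\pi_{z_0}(\Delta(s_h)\le\delta).$$
The first supremum is over pairs in layers $0,\dots,H-1$. Clearly $q\le p$. A uniform gap means that $p$ vanishes near zero.

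**Notation.** Norms are Euclidean. The letters $c,C$ denote positive universal constants that may change between appearances, and $c_\alpha,C_\alpha$ depend only on $\alpha$. Given an accuracy $\varepsilon\in(0,1]$ and a margin scale $\delta_0\in(0,1]$, we set $\iota=\log(3dHB/(\varepsilon\delta_0))$. The notation $\tilde O$ hides a factor $C_\alpha\iota^{C_\alpha}$.

### 1.2 The Learning Problem

A query to a pair returns a fresh draw of its reward and next state. With a *generative model*, the learner knows the entire feature map and may query any pair. With a *local simulator*, it may query only $z_0$ and pairs whose state it has already received, and it sees the features of all actions at those states.

The *sample complexity* of a class of instances is the least $N$ for which some learner, on every instance in the class, makes at most $N$ queries and with probability at least $9/10$ returns a policy $\hat\pi$ with $V^*-V^{\hat\pi}\le\varepsilon$. The returned policy may use the features of its current state. All our upper bounds use a local simulator, and all our lower bounds hold for a generative model.

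### 1.3 Regression on Rollouts

Our algorithms label a few pairs by Monte Carlo and extrapolate to the rest. Fix a precision $\eta\in(0,1/4]$ and an integer $k\ge1$, and set
$$x=\log_2(2B/\eta),\qquad D=\binom{d+k-1}{k},\qquad m=4kDx,\qquad\tau=(2m)^{1/(2k)}.$$
Let $\psi(z)=\phi(z)^{\otimes k}$, an element of the $D$-dimensional space of symmetric tensors. A finite set $\mathcal C$ of pairs *covers* $z$ if
$$\psi(z)^\top G_{\mathcal C}^{-1}\psi(z)\le1,\qquad G_{\mathcal C}=(\eta/2B)^{2k}I+\sum_{z'\in\mathcal C}\psi(z')\psi(z')^\top .$$
It covers a state $s$ if it covers $(s,a)$ for every $a$. Given labels $y$ on $\mathcal C$, the *fit* is $\hat f=\langle\phi,\hat\theta\rangle$, where $\hat\theta$ minimizes $\max_{z\in\mathcal C}|\langle\phi(z),\hat\theta\rangle-y(z)|$ subject to $\|\hat\theta\|\le B$. If $\mathcal C$ is empty, $\hat\theta=0$.

**Lemma 1.** *Let $\mathcal C$ be grown from the empty set by repeatedly adding a pair that it does not cover. Then $|\mathcal C|\le m$. If $|y-Q^*|\le\xi$ on $\mathcal C$ for some $\xi\ge\eta$, then at every covered state $s$, any action $a$ maximizing $\hat f(s,\cdot)$ has $g(s,a)\le4\tau\xi$.*

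For $k=1$, the amplification factor is $\tau=\sqrt{8dx}$. Larger $k$ reduces it at the price of a larger set.

The algorithm has a *flat* version, with $\ell(i)=0$, and a *graded* version, with $\ell(i)=\lceil\log_2i\rceil$. Set
$$n=2^L,\qquad J=H\ell(n),\qquad M=1+H(J+1)m,\qquad K=40M^2(L+1),$$
where $L$ is the least positive integer for which $n\ge H^2\eta^{-2}\log K$. Then $L\le C\log(mH/\eta)$ and $n\le2H^2\eta^{-2}\log K$.

We maintain core sets $\mathcal C_{h,j}$ for $1\le h\le H$ and $0\le j\le J$. The *level* $\mathrm{lev}(s)$ of $s\in\mathcal S_h$ is the least $j$ such that $\mathcal C_{h,j}$ covers $s$, or $\infty$ if there is none.

1. Start with empty core sets, and let $\mathcal C_{0,0}=\{z_0\}$.
2. Perform a *sweep*. For $h=H,H-1,\dots,0$:
   - (a) For each $j$ and $z\in\mathcal C_{h,j}$, run rollouts $i=1,\dots,n$ from $z$, following $\hat\pi$ on the later layers. If rollout $i$ meets a state $s\in\mathcal S_{h'}$ with $\mathrm{lev}(s)>j+\ell(i)$, add to $\mathcal C_{h',j+\ell(i)}$ a pair $(s,a)$ that it does not cover, and start a new sweep. Otherwise, let the label $y(z)$ be the average return.
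   - (b) If $h\ge1$, compute the fit $\hat f_{h,j}$ on each $\mathcal C_{h,j}$. For $s\in\mathcal S_h$, let $\hat\pi(s)$ be the first maximizer of $\hat f_{h,\mathrm{lev}(s)}(s,\cdot)$, or the first action if $\mathrm{lev}(s)=\infty$.
3. When a sweep finishes, return $\hat\pi$.

By induction, $\mathcal C_{h,j}$ is empty for $j>h\ell(n)$, so the index in step 2(a) never exceeds $J$. By Lemma 1 there are at most $M$ core points and at most $M$ sweeps. The number of queries is therefore at most
$$(H+1)M^2n. \tag{1}$$

### 1.4 Why a Margin Can Stop the Growth of Errors

We first give the informal reason for our results. The bias of a rollout label is the regret of the policy on later layers. Suppose that this policy only takes actions with gap at most $\gamma$. It then errs only at near ties, so its regret is at most $H\gamma p(\gamma)$, which is of order $H\gamma^{1+\alpha}$ under a margin condition. Extrapolation multiplies this bias by about $\sqrt d$. For $\alpha=0$, errors can thus grow geometrically from layer to layer. For $\alpha>0$, we have $H\sqrt d\,\gamma^{1+\alpha}\le\gamma$ once $\gamma\le(H\sqrt d)^{-1/\alpha}$, and the errors stop growing.

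This reasoning needs near ties to be rare *after the labeled pairs*. Those pairs are selected for having unusual features, so a bound on $q$ does not immediately say anything about them. This is why $p$ and $q$ lead to different answers.

## 2 Polynomial Complexity Under a Transition Margin

We begin with a bound that holds for an arbitrary function $p$.

**Theorem 2.** *Suppose $\delta$ satisfies $8\tau\eta\,(1+4\tau p(\delta))^H\le\delta$. Then, with probability at least $9/10$, the flat algorithm returns a policy with*
$$V^*-V^{\hat\pi}\le\eta^2+H\delta p(\delta).$$

We specialize it in two ways. The first is a power law.

**Condition 1 (Transition margin).** For some $\alpha\in(0,\infty)$, we have $p(\delta)\le(\delta/\delta_0)^\alpha$ for all $\delta>0$.

**Corollary 3.** *Under Condition 1, the sample complexity is*
$$\tilde O\left(\frac{d^3H^5}{\delta_0^2}(dH^2)^{1/\alpha}+d^3H^5\Big(\frac{H}{\delta_0^\alpha\varepsilon}\Big)^{2/(1+\alpha)}+\frac{d^2H^5}{\varepsilon}\right).$$

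The bound is attained with $k=1$, so the computation consists of $d$-dimensional linear algebra, convex programs, and enumeration of actions. The first term is the cost of reaching the precision at which errors stop growing. For $\alpha\le1$, the remaining terms correspond to a regret of order $N^{-(1+\alpha)/2}$ after $N$ queries. This is the rate that Hu et al. (2021) obtain from offline data under Bellman completeness and coverage.

The second specialization constrains only one scale. It allows a fraction of the next states to have arbitrarily small gaps.

**Condition 2 (Gap with exceptions).** For some $\bar p\in[0,1]$, we have $p(\delta_0)\le\bar p$.

**Corollary 4.** *Under Condition 2, the sample complexity $N$ satisfies*
$$\log N\le C\iota\left(1+\min\big\{d,\ H,\ (\bar p^2H^2d)^{1/3}\big\}\right).$$

In particular, $N$ is polynomial whenever $\bar p\le1/(H\sqrt d)$. The cube root comes from balancing the size $d^{O(k)}$ of the core sets against an error growth of roughly $\exp(\bar pH\sqrt{d/k})$.

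### 2.1 An Example with a Transition Margin

Condition 1 is a consequence of noise in the dynamics. It does not require the mean of the next state to be linear, smooth, or known.

**Lemma 5.** *Suppose each layer is a subset of a Euclidean space on which each $Q^*(\cdot,a)$ is a polynomial of degree at most $r$, and every $P(z)$ is log-concave. Suppose that for some $\nu\in(0,1]$ and all $z,a,a'$, the $L_2(P(z))$ norm of $Q^*(\cdot,a)-Q^*(\cdot,a')$ is either zero or at least $\nu$. Then Condition 1 holds with $\alpha=1/r$ and $\delta_0=\nu/(Cr|\mathcal A|^2)^r$.*

For instance, the next state may be an arbitrary function of $z$ plus noise that is uniform on a ball. Lemma 5 asks only that actions differ in mean square. Decision boundaries may cross the support, in which case there is no uniform gap.

## 3 Complexity Under an Occupancy Margin

We turn to the episodic form of the margin condition of Hu et al. (2021), taken over all policies.

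**Condition 3 (Occupancy margin).** For some $\alpha\in[0,\infty)$, we have $q(\delta)\le(\delta/\delta_0)^\alpha$ for all $\delta>0$.

The flat algorithm selects each core point from about $\eta^{-2}$ rollouts. Over $H$ layers, this selection may inflate the probability of a near tie by a factor like $\eta^{-2H}$, which Condition 3 offsets only if $\alpha$ is of order $H$. The graded algorithm records how many rollouts it took to find each core point. A point in $\mathcal C_{h,j}$ may be about $2^j$ times more exposed to near ties than a typical one, but its fit is used correspondingly less often. The two factors cancel, leaving an amplification per layer that is only polylogarithmic in $1/\eta$.

**Theorem 6.** *Let $\delta=16\tau\eta$ and $\Gamma=(m\tau H\log_2(1/\eta))^C$, for a sufficiently large universal $C$. The graded algorithm makes at most $\Gamma/\eta^2$ queries and, with probability at least $9/10$, returns a policy with*
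$$V^*-V^{\hat\pi}\le\eta^2+\Gamma^H\,\delta\,q(\delta).$$

**Corollary 7.** *Under Condition 3, the sample complexity $N$ satisfies*
$$\log N\le C\iota\left(1+\min\Big\{d,\ \frac H{1+\alpha}\Big\}\right).$$

## 4 Matching Lower Bounds

We next show that the exponents in all three corollaries belong to the problem and not to our algorithms.

**Theorem 8.** *Let $B\ge2$, $\delta_0\le1/16$, and $\varepsilon\le1/40$. With a generative model, the sample complexity $N$ satisfies the following.*

1. *Under Condition 1, if $\min\{d,H\}\ge C_\alpha\log(dH)$, then*
$$N\ge c_\alpha\,\frac d{\log(dH)}\left(\frac{dH^2}{\log(dH)}\right)^{1/\alpha}.$$
2. *Under Condition 2, $\log N\ge c\min\{d,H,(\bar p^2H^2d)^{1/3}\}$, provided this minimum is at least $C$.*
3. *Under Condition 3, if $d\ge C$, then $\log N\ge c\,(1+\min\{d,H/(1+\alpha)\})$. If also $d\ge H^2$, then $\log N\ge c\,(1+H/(1+\alpha))\log d$.*

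To compare the bounds, fix $B$, $\delta_0$, and $\varepsilon$. Part 1 matches Corollary 3 up to logarithms and a factor $d^2H^5$. Parts 2 and 3 determine $\log N$ up to a factor $\log(dH)$. For large $d\geq H^2$, part 3 is tight up to a constant:
$$\log N=\Theta\Big(\Big(1+\frac H{1+\alpha}\Big)\log d\Big).$$
In that regime an occupancy margin gives polynomial complexity exactly when $1+\alpha=\Omega(H)$.

All three parts come from one family of instances, in which decisions occur at random times and their stakes shrink from layer to layer.

**Lemma 9.** *Let $d\ge2$, $\rho\in(0,1/8]$, and $A=\lfloor e^{(d-1)\rho^2/4}\rfloor$. Let $1/4=\sigma_1\ge\dots\ge\sigma_H>0$, and let $p_h,w_h\ge0$ satisfy*
$$p_h+w_h\le1,\qquad\sigma_{h-1}=\Big(w_h+\frac{p_h}{4\rho}\Big)\sigma_h\qquad(2\le h\le H).\tag{2}$$
*There are $A$ instances satisfying Assumption 1 with $B=2$, with common states, features, and $A$ actions, such that the following hold.*

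- *(a) States are of three types: decision, waiting, and dead. Decision states in layer $h$ have $\Delta>\sigma_h/4$, and all other states have $\Delta=\infty$.*
- *(b) The initial state is a decision state. Each pair in layer $h-1\ge1$ leads to a decision state with probability at most $p_h$ and to a waiting state with probability at most $w_h$. Dead states lead to dead states.*
- *(c) For $\varepsilon\le1/40$, the sample complexity of the family is at least $\min\{2A/5-1,\ 1/(12\rho^2\sigma_H^2)\}$.*

When $w_h=1-p_h$, the recursion (2) has the same form as the error recursion behind Theorem 2, with $1/\rho$ in the role of $\tau$.

## 5 Extension to General Function Approximation

Theorems 2 and 6 use linearity only through Lemma 1. Suppose instead that $Q^*$ lies in a known class $\mathcal F$ of $[0,H]$-valued functions. To avoid questions of measurability, let the state space be countable.

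Following Russo and Van Roy (2013), call $z$ *$u$-dependent* on $\mathcal C$ if all $f,f'\in\mathcal F$ with $\sum_{z'\in\mathcal C}(f(z')-f'(z'))^2\le u^2$ satisfy $|f(z)-f'(z)|\le u$. The eluder dimension $d_E(\eta)$ is the greatest length of a sequence in which, for some $u\ge\eta$, no element is $u$-dependent on its predecessors.

Now say that $\mathcal C$ covers $z$ if $z$ is $u$-dependent on $\mathcal C$ for every $u\in\{2^t\eta:0\le t\le\lceil\log_2(H/\eta)\rceil\}$. Let the fit be any $\hat f\in\mathcal F$ that minimizes $\max_{\mathcal C}|\hat f-y|$ to within $\eta$.

**Lemma 10.** *With these definitions, Lemma 1 holds with $m=\max\{1,d_E(\eta)\}(1+\lceil\log_2(H/\eta)\rceil)$ and $\tau=3\sqrt m$. Consequently, so do Theorems 2 and 6.*

For example, if $d_E(\eta)\le d\log_2(H/\eta)$ for all $\eta\le 1/4$, then $m$ and $\tau$ change only by logarithmic factors from the linear case with $k=1$, and Corollary 3 continues to hold. No bound on the covering numbers of $\mathcal F$ is needed.

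## 6 Related Literature

**Hardness of linear $Q^*$.** Weisz et al. (2021) proved the exponential lower bound using nearly orthogonal action features and values that shrink with depth. Wang et al. (2021) replaced shrinking values by random termination, and showed that a gap does not help without a simulator. Lemma 9 uses both devices, and adds waiting states to control the probability of near ties. Weisz et al. (2022a) obtained exponential hardness with polynomially many actions. None of these works considers margin conditions.

**Tractability with a gap.** The closest results are those of Du et al. (2020a, Appendix C), for a generative model, and Li et al. (2021), for a protocol that can revisit states. The regression on rollout returns that we use comes from the former. Both rely on the learned policy being exactly optimal once the estimation error is below the gap. Under our conditions the policy may keep making mistakes at every precision, and these feed back into the labels. Without a simulator, gaps have been combined with low variance or hypercontractivity (Du et al., 2019; Wang et al., 2021), and with eluder dimension in deterministic systems (Du et al., 2020b).

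**Tractability from other structure.** Polynomial guarantees are also known for deterministic systems (Wen and Van Roy, 2013), for deterministic transitions with a fixed number of actions (Weisz et al., 2022a), when $V^*$ is linear as well (Du et al., 2021), and under coverability with a local simulator (Mhammedi et al., 2024). We assume none of these.

**Core sets and extrapolation.** The factor $\sqrt d$ in extrapolation, and its trade-off with the number of queries, were studied by Lattimore et al. (2020). Reducing it through tensor powers is an idea of Barvinok (2014). Growing a core set and restarting at uncovered states follows Yin et al. (2022), and Weisz et al. (2022b) keep several core sets indexed by accuracy. Those two planners assume that $Q^\pi$ is approximately linear for all $\pi$. Our graded core sets are indexed by rarity instead, in order to control the effect of selection on near ties.

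**Margin conditions.** These originate in classification (Mammen and Tsybakov, 1999; Audibert and Tsybakov, 2007). Farahmand (2011) and Hu et al. (2021) showed that they make the regret of a greedy policy superlinear in the error of the $Q^*$ estimate, and Wang et al. (2026) treat continuous actions. We use their inequality, that a policy with gaps at most $\gamma$ loses at most $\gamma$ times the probability of a near tie per step, inside the estimation of every layer.

## 7 Proofs

### 7.1 Proofs for Section 1

**Proof of Lemma 1.** Let $\lambda=(\eta/2B)^{2k}=2^{-2kx}$ and $t=|\mathcal C|/D$. Each addition at least doubles $\det G_{\mathcal C}$. Since $\|\psi\|\le1$, the arithmetic-geometric mean inequality gives $\det G_{\mathcal C}\le(\lambda+t)^D$. Hence $2^t\le1+t/\lambda\le(1+t)/\lambda$. If $t\ge6$, then $1+t\le2^{t/2}$, so $t\le2\log_2(1/\lambda)=4kx$. If $t<6$, the same bound holds because $x\ge3$. Thus $|\mathcal C|\le m$.

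Let $u=\hat\theta-\theta$. Then $\|u\|\le2B$, and $|\langle\phi,u\rangle|\le2\xi$ on $\mathcal C$ because $\theta$ is feasible for the fit. For a covered pair $z$, Cauchy–Schwarz gives
$$\langle\phi(z),u\rangle^{2k}=\langle\psi(z),u^{\otimes k}\rangle^2\le(u^{\otimes k})^\top G_{\mathcal C}\,u^{\otimes k}\le\eta^{2k}+m(2\xi)^{2k}\le(2\tau\xi)^{2k}.$$
At a covered state all action values are therefore accurate to $2\tau\xi$, and a greedy action has gap at most $4\tau\xi$. ∎

We next collect the probabilistic facts used for both versions of the algorithm. Fix $\delta>0$. Let $U$ be the largest expected number of remaining near ties, defined backward by
$$U(s)=\mathbb I\{\Delta(s)\le\delta\}+\max_aU(s,a),\qquad U(z)=\mathbb E_{s\sim P(z)}U(s),$$
with $U(z)=0$ in layer $H$. By dynamic programming, $U(z)=\max_\pi\mathbb E_z^\pi\sum_{h'>h}\mathbb I\{\Delta(s_{h'})\le\delta\}$ for $z$ in layer $h$. In particular, $U(z_0)\le Hq(\delta)$.

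A *batch* is the group of rollouts from one core point in one sweep. It *completes* if it does not start a new sweep.

**Lemma 11.** *With probability at least $9/10$, the following hold for every batch. Here $z\in\mathcal C_{h,j}$ is its core point and $\hat\pi$ is the policy in use.*

- *(i) If the batch completes, then $|y(z)-Q^{\hat\pi}(z)|\le\eta$.*
- *(ii) If the batch completes, then for $t=0,\dots,L$,*
$$\mathbb P_z^{\hat\pi}\big(\mathrm{lev}(s_{h'})>j+\ell(2^t)\text{ for some }h'>h\big)\le2^{-t}\log K.$$
- *(iii) Every state $s$ met by rollout $i$ has $U(s)\le K\,2^{\lceil\log_2i\rceil}\,U(z)$.*

**Proof.** Condition on the history before the batch. The levels and the policy on later layers are then fixed. We may generate $n$ independent full trajectories from $\mathbb P_z^{\hat\pi}$ and reveal them to the algorithm until it stops the batch.

By Hoeffding's inequality, their average return is more than $\eta$ from its mean with probability at most $2e^{-2n\eta^2/H^2}\le2/K$. This handles (i).

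If the probability in (ii) exceeds $2^{-t}\log K$, then the first $2^t$ trajectories all avoid that event with probability at most $1/K$. Since $\ell$ is nondecreasing, the batch can complete only if they all avoid it. So (ii) fails with probability at most $(L+1)/K$.

Along each trajectory, $U(s_{h+1}),\dots,U(s_H)$ is a nonnegative supermartingale with initial mean $U(z)$. By the maximal inequality, it exceeds $K2^tU(z)$ with probability at most $1/(K2^t)$. A union bound over the first $2^t$ trajectories and over $t\le L$ shows that (iii) fails with probability at most $(L+1)/K$.

There are at most $M^2$ batches, so the total failure probability is at most $4M^2(L+1)/K=1/10$. ∎

Write $\mathrm{loss}(z)=Q^*(z)-Q^{\hat\pi}(z)\geq0$. Telescoping the Bellman equation gives $\mathrm{loss}(z)=\mathbb E_z^{\hat\pi}\sum_{h'>h}g(s_{h'},a_{h'})$, and the sum is at most $H^2$. On the event of Lemma 11, part (ii) with $t=L$ therefore gives, for every completed batch,
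$$\mathrm{loss}(z)\le\eta^2+\sum_{h'>h}\mathbb E_z^{\hat\pi}\big[g(s_{h'},a_{h'})\,\mathbb I\{\mathrm{lev}(s_{h'})\le j+\ell(n)\}\big].\tag{3}$$
By part (i),
$$|y(z)-Q^*(z)|\le\eta+\mathrm{loss}(z).\tag{4}$$

### 7.2 Proofs for Section 2

**Proof of Theorem 2.** Work on the event of Lemma 11 and consider the final sweep. Let
$$\gamma_h=8\tau\eta\,(1+4\tau p(\delta))^{H-h},$$
which is at most $\delta$ by hypothesis. We show by backward induction that $g(s,\hat\pi(s))\le\gamma_h$ at every $s\in\mathcal S_h$ of level $0$.

Suppose this holds in all layers $h'>h$. A positive gap at a level-$0$ state in such a layer implies $\Delta(s_{h'})\le\delta$. Conditionally on the preceding pair, this has probability at most $p(\delta)$. So (3) gives, for $z\in\mathcal C_{h,0}$,
$$\mathrm{loss}(z)\le\eta^2+p(\delta)\sum_{h'>h}\gamma_{h'}.\tag{5}$$
By (4), Lemma 1 applies with $\xi=2\eta+p(\delta)\sum_{h'>h}\gamma_{h'}$. Summing the geometric series shows that $4\tau\xi=\gamma_h$, which completes the induction. The theorem follows from (5) at $z=z_0$. ∎

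**Proof of Corollary 3.** Take $k=1$, so that $m=4dx$ and $\tau=\sqrt{8dx}$. Set $\delta=24\tau\eta$, and choose $\eta\le1/4$ so that
$$\delta\le\delta_0(4\tau H)^{-1/\alpha},\qquad\delta\le\Big(\frac{\varepsilon\delta_0^\alpha}{2H}\Big)^{1/(1+\alpha)},\qquad\eta^2\le\frac\varepsilon2.$$
The first inequality gives $4\tau p(\delta)\le1/H$, and hence $8\tau\eta(1+4\tau p(\delta))^H\le8e\tau\eta\le\delta$. Theorem 2 and the other two inequalities give regret at most $\varepsilon$.

Since $\tau$ depends on $\eta$ only logarithmically, the three requirements can be met with
$$\eta^{-2}=\tilde O\Big(d\,\delta_0^{-2}(dH^2)^{1/\alpha}+d\,\big(H/(\delta_0^\alpha\varepsilon)\big)^{2/(1+\alpha)}+1/\varepsilon\Big).$$
By (1), the number of queries is $\tilde O(d^2H^5\eta^{-2})$. ∎

**Proof of Corollary 4.** Let $\kappa=(\bar p^2H^2d)^{1/3}$. We prove the three bounds in turn.

*The bound in $d$.* Take an $\varepsilon/(4H)$-net of the ball of radius $B$, of size at most $(1+8BH/\varepsilon)^d$. The greedy policy of the net point closest to $\theta$ has all gaps at most $\varepsilon/(2H)$, so its regret is at most $\varepsilon/2$. Estimate the value of every net point's greedy policy to within $\varepsilon/4$ by rollouts from $z_0$, and return the best. Hoeffding's inequality and a union bound give
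$$\log N\le Cd\iota.\tag{6}$$
This uses no margin condition.

*The bound in $H$.* Let $\delta=\min\{\delta_0,\varepsilon/(2H)\}$, so that $p(\delta)\le\bar p$. Recall that $\eta=2B\,2^{-x}$. Theorem 2 gives regret at most $\varepsilon$ as soon as
$$x\ge\log_2(16B\tau/\delta)+H\log_2(1+4\tau\bar p).\tag{7}$$
Since $D\le d^k$, the logarithm of (1) is at most $C(k\log(2d)+x+\iota)$. For $k=1$, we have $\tau=\sqrt{8dx}$, and (7) holds with $x=CH\iota$. Thus $\log N\le CH\iota$.

*The bound in $\kappa$.* By (6) we may assume $\kappa\le d$. Take $k=\max\{1,\lceil\kappa\rceil\}\le d$. Then $D\le(2ed/k)^k$ and $8k^2\le8^k$. For $x\ge k$,
$$\tau=(8k^2)^{1/(2k)}D^{1/(2k)}(x/k)^{1/(2k)}\le\sqrt8\,\sqrt{2ed/k}\,\sqrt{x/k}\le7\sqrt{dx}/k.$$
Because $\bar pH\sqrt d=\kappa^{3/2}$, it follows that $4\tau\bar pH\le28\sqrt{\kappa x}$. So (7) holds with $x=C(\kappa+\iota)$, and $\log N\le C\iota(1+\kappa)$. ∎

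**Proof of Lemma 5.** Carbery and Wright (2001, Theorem 8) show that, under a log-concave law, a polynomial $f$ of degree at most $r$ with $\|f\|_{L_2}>0$ satisfies $\mathbb P(|f|\le\delta)\le Cr(\delta/\|f\|_{L_2})^{1/r}$. If $\Delta(s)\le\delta$, then $0<|Q^*(s,a)-Q^*(s,a')|\le\delta$ for some $a,a'$. Differences of norm zero contribute probability zero. A union bound over the others gives $p(\delta)\le Cr|\mathcal A|^2(\delta/\nu)^{1/r}$. ∎

### 7.3 Proofs for Section 3

**Proof of Theorem 6.** Work on the event of Lemma 11, with $\delta=16\tau\eta$.

*Exposure of core points to near ties.* We claim that
$$U(z)\le K^h2^jU(z_0)\qquad\text{for all }z\in\mathcal C_{h,j}.\tag{8}$$
This holds for the root. Any other core point $(s,a)\in\mathcal C_{h',j+\ell(i)}$ was found by rollout $i$ from an earlier core point $z\in\mathcal C_{h,j}$ with $h<h'$. Lemma 11(iii) gives $U(s,a)\le U(s)\le K2^{\ell(i)}U(z)$. So (8) follows by induction on the order of insertion.

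*Frequency of high levels.* Consider the final sweep, a point $z\in\mathcal C_{h,j}$, and a layer $h'>h$. By Lemma 11(ii), $\mathrm{lev}(s_{h'})=j+t+1$ has probability at most $2^{-t}\log K$. Hence
$$\mathbb E_z^{\hat\pi}\big[2^{\mathrm{lev}(s_{h'})}\,\mathbb I\{\mathrm{lev}(s_{h'})\le j+L\}\big]\le2^j+\sum_{t=0}^{L-1}2^{j+t+1}2^{-t}\log K=2^j(1+2L\log K).\tag{9}$$

*Propagation of errors.* Define
$$W=8\tau(1+2L\log K),\qquad b=HK^H\delta q(\delta),\qquad b_h=b(1+W)^{H-h}.$$
We show by backward induction on $h$ that
$$\mathrm{loss}(z)\le\eta^2+2^jb_h\qquad\text{for all }j\text{ and }z\in\mathcal C_{h,j}.\tag{10}$$
Suppose (10) holds in all layers $h'>h$. By (4), the labels on $\mathcal C_{h',j'}$ have error at most $2\eta+2^{j'}b_{h'}$. By Lemma 1, every $s\in\mathcal S_{h'}$ of finite level satisfies
$$g(s,\hat\pi(s))\le\delta/2+4\tau\,2^{\mathrm{lev}(s)}b_{h'}.$$
If this gap exceeds $\delta$, it is at most twice its excess over $\delta/2$. If it lies in $(0,\delta]$, then $\Delta(s)\le\delta$. In all cases,
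$$g(s,\hat\pi(s))\le\delta\,\mathbb I\{\Delta(s)\le\delta\}+8\tau\,2^{\mathrm{lev}(s)}b_{h'}.$$
Substitute this into (3), and use (8), (9), and $U(z_0)\le Hq(\delta)$:
$$\mathrm{loss}(z)\le\eta^2+\delta U(z)+2^jW\sum_{h'>h}b_{h'}\le\eta^2+2^j\Big(b+W\sum_{h'>h}b_{h'}\Big)=\eta^2+2^jb_h.$$
This proves (10). At the root it reads
$$V^*-V^{\hat\pi}\le\eta^2+H\big(K(1+W)\big)^H\delta q(\delta).$$
Finally, $L$, $M$, $K$, $W$, and $n\eta^2$ are bounded by fixed powers of $m\tau H\log_2(1/\eta)$. Together with (1), this gives both claims. ∎

**Proof of Corollary 7.** By (6), it suffices to prove the bound in $H/(1+\alpha)$. Take $k=1$, so that $\Gamma\le(dHx)^C$. Condition 3 and $\delta_0\le1$ give $\delta q(\delta)\le(\delta/\delta_0)^{1+\alpha}$. The regret in Theorem 6 is therefore at most $\varepsilon$ if
$$16\tau\eta/\delta_0\le(\varepsilon/2)\,\Gamma^{-H/(1+\alpha)}.$$
This is implied by
$$x\ge\log_2\frac{64B\sqrt{8dx}}{\varepsilon\delta_0}+\frac{CH}{1+\alpha}\log_2(dHx),$$
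which holds when $x$ is a sufficiently large constant multiple of $\iota(1+H/(1+\alpha))$. The logarithm of the number of queries is then at most $\log(\Gamma/\eta^2)\le Cx$. ∎

### 7.4 Proofs for Section 4

**Proof of Lemma 9.** Draw $A$ independent vectors uniformly from $\{\pm(d-1)^{-1/2}\}^{d-1}$. By Hoeffding's inequality, some pair has inner product larger than $\rho$ in absolute value with probability at most $A(A-1)e^{-(d-1)\rho^2/2}<1$. We can therefore fix unit vectors $v_1,\dots,v_A$ with $|\langle v_i,v_a\rangle|\le\rho$ for $i\ne a$.

*States and features.* The actions are $1,\dots,A$. Each layer has one dead state and, for each $i\le A$, a waiting state and a decision state named $i$. Episodes start at decision state $1$ of layer $1$.

Each pair $z$ at a waiting or decision state of layer $h$ has an *index* $i(z)$ and a *base reward* $r(z)\in[0,\sigma_h/2]$. At waiting state $i$, every action has index $i$ and base reward $0$. At decision state $i$, action $a$ has index $a$ and base reward
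$$r(z)=\frac{\sigma_h}4\Big(1+\frac{\langle v_i,v_a\rangle}\rho\,\mathbb I\{a\ne i\}\Big).$$
Let $c_H=1/4$ and $c_{h-1}=(p_h+w_h)c_h+\frac54p_h\sigma_h$. Since $1/(4\rho)\ge2$, (2) gives $(w_h+2p_h)\sigma_h\le\sigma_{h-1}$. Backward induction then yields $0\le c_h\le\frac14+\frac54\sigma_h$. Set
$$\phi(z)=\big(r(z)+c_h,\ \sigma_hv_{i(z)}\big),$$
and set $\phi=0$ at dead states. We have $\|\phi(z)\|\le r(z)+c_h+\sigma_h\le\frac14+\frac{11}4\sigma_h\le1$.

*The instances.* Instance $i^*$ has $\theta=(1,v_{i^*})$. Write $u_i=\langle v_i,v_{i^*}\rangle$ and
$$F(z)=\langle\phi(z),\theta\rangle=r(z)+c_h+\sigma_hu_{i(z)}.$$
Dead states pay nothing and lead to dead states. Any other pair $z$, in layer $h$ and with index $i$, behaves as follows.

- If $i=i^*$, it pays $F(z)\in[0,1]$ and, if $h<H$, leads to the dead state.
- If $i\ne i^*$ and $h=H$, it pays a Bernoulli reward with mean $F(z)\in[7/32,13/32]$.
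- If $i\ne i^*$ and $h<H$, it pays $r(z)$. It then leads to decision state $i$ with probability $p_{h+1}$, to waiting state $i$ with probability $w_{h+1}$, and otherwise to the dead state.

This gives (b).

*Realizability and margins.* At any decision state of layer $h$, action $i^*$ has $F\ge c_h+\sigma_h$. Every other action has $F\le c_h+(\frac12+\rho)\sigma_h$. So $i^*$ maximizes $F$ with a lead of at least $3\sigma_h/8$.

We check $Q^*=F$ by backward induction. It is immediate at dead states, at index $i^*$, and in layer $H$. Consider a pair $z$ of index $i\ne i^*$ in layer $h-1$. By the inductive hypothesis, waiting state $i$ of layer $h$ has value $c_h+\sigma_hu_i$. Decision state $i$ has value $c_h+\frac54\sigma_h+\sigma_hu_i/(4\rho)$, attained by action $i^*$. Therefore
$$Q^*(z)=r(z)+(p_h+w_h)c_h+\tfrac54p_h\sigma_h+\Big(w_h+\frac{p_h}{4\rho}\Big)\sigma_hu_i=F(z).$$
Assumption 1 follows. So does (a), since all actions are optimal at waiting and dead states.

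*Information.* At the initial state, every action other than $i^*$ has gap more than $1/16$. A policy with regret at most $1/40$ thus chooses $i^*$ there with probability more than $1/2$. Call the most likely initial action of the returned policy the learner's *guess*. For a learner with a budget of $N$ queries, let $E_i$ be the event that it guesses $i$ or queries a pair of index $i$. If the learner succeeds on the family, then $\mathbb P_i(E_i)\ge9/10$ for all $i$, where $\mathbb P_i$ refers to instance $i$.

Let $\mathbb P_0$ refer to an auxiliary simulator that treats every index as different from $i^*$ and uses the Bernoulli means $r(z)+1/4$ in layer $H$. Let $\mathbb P_i'$ refer to the simulator that agrees with this one on pairs of index $i$ and with instance $i$ elsewhere. We stop the learner after $N$ queries on these simulators too.

The simulators behind $\mathbb P_i$ and $\mathbb P'_i$ agree until index $i$ is queried, so $\mathbb P_i(E_i)=\mathbb P_i'(E_i)$. Those behind $\mathbb P_0$ and $\mathbb P_i'$ differ only in their Bernoulli means, which lie in $[7/32,13/32]$ and differ by at most $\rho\sigma_H$. Using $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(a'))\le(a-a')^2/(a'(1-a'))$ and the chain rule, we get $\mathrm{KL}(\mathbb P_0\|\mathbb P_i')\le6N\rho^2\sigma_H^2$.

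Since $\sum_i\mathbb P_0(E_i)\le N+1$, averaging Pinsker's inequality over $i$ gives
$$\frac9{10}\le\frac{N+1}A+\sqrt{3N}\,\rho\,\sigma_H.$$
If $N\le1/(12\rho^2\sigma_H^2)$, the last term is at most $1/2$, and so $N\ge2A/5-1$. This proves (c). ∎

**Proof of Theorem 8.** It suffices to treat $\delta_0=1/16$, since each condition weakens as $\delta_0$ decreases. By Lemma 9(a), a state in layer $h$ can have $\Delta\le\delta$ only if it is a decision state and
$$4\sigma_h<16\delta.\tag{11}$$
Write $R=1/(4\rho)-1$, which is at least $1/(8\rho)\ge1$. When $w_h=1-p_h$, (2) becomes $\sigma_{h-1}=(1+Rp_h)\sigma_h$.

*Part 1.* Let $\rho^2=32(1+1/\alpha)\log(dH)/d$. For $C_\alpha$ large enough, $\rho\le1/8$. Also $A\ge\lfloor(dH)^{4(1+1/\alpha)}\rfloor$, so $2A/5-1$ exceeds the claimed bound. Let
$$T=\Big\lfloor\frac1\alpha\log_2\frac{(1-2^{-\alpha})RH}4\Big\rfloor.$$
Since $1\le R\le d$, we have $0\le T\le H/4$ for $C_\alpha$ large enough.

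Starting at layer $2$, form consecutive phases $t=1,\dots,T$, where phase $t$ has $n_t=\lceil2^{\alpha t}/R\rceil$ layers. They fit in the horizon, because
$$\sum_{t\le T}n_t\le T+\frac{2^{\alpha T}}{R(1-2^{-\alpha})}\le\frac H2.$$
Set $p_h=(2^{1/n_t}-1)/R$ in phase $t$, $p_h=0$ after the last phase, and $w_h=1-p_h$ throughout. Each phase halves $\sigma_h$, so in phase $t$,
$$p_h\le\frac1{n_tR}\le2^{-\alpha t}\le(4\sigma_h)^\alpha.$$
The root leads to a decision state with probability $1=(4\sigma_1)^\alpha$. By (11), $p(\delta)\le(16\delta)^\alpha$, which is Condition 1.

Finally, $\sigma_H=2^{-T}/4\le C_\alpha(\rho/H)^{1/\alpha}$. Hence $1/(12\rho^2\sigma_H^2)\ge c_\alpha\rho^{-2}(H^2/\rho^2)^{1/\alpha}$, and Lemma 9(c) gives the claim.

*Part 2.* Let $\chi=\min\{d,H,(\bar p^2H^2d)^{1/3}\}$. Take $\rho=\frac18\sqrt{\chi/d}$, $p_h=\bar p$, and $w_h=1-\bar p$. The initial state has $\Delta>1/16$, so Condition 2 holds.

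We have $R\ge\sqrt{d/\chi}$ and $\bar pH\sqrt d\ge\chi^{3/2}$, so $R\bar p\ge\chi/H$. Since $\chi\le H$,
$$\frac1{4\sigma_H}\ge(1+\chi/H)^{H-1}\ge2^{\chi(H-1)/H}\ge2^{\chi/2}.$$
Also $A\ge\lfloor e^{\chi/512}\rfloor$. Lemma 9(c) gives $\log N\ge c\chi$ for $\chi\ge C$.

*Part 3.* For $\rho\le1/8$, let $\zeta=(4\rho)^{1/(1+\alpha)}$. Take $\sigma_h=\zeta^{h-1}/4$, $p_h=\zeta^\alpha$, and $w_h=0$. These satisfy (2), because $\zeta^\alpha/(4\rho)=1/\zeta$. Any policy reaches a decision state in layer $h$ with probability at most $\zeta^{\alpha(h-1)}=(4\sigma_h)^\alpha$. By (11), Condition 3 holds. Lemma 9(c) gives
$$N\ge\min\Big\{\frac{2A}5-1,\ \frac4{3\rho^2}(4\rho)^{-2(H-1)/(1+\alpha)}\Big\}.$$
For $\rho=1/8$ and $d\ge C$, the first term is at least $e^{cd}$ and the second is at least $4^{1+H/(1+\alpha)}$. This proves the first claim.

For $\rho=d^{-1/8}/8$, the second term is at least $d^{(1+H/(1+\alpha))/8}$. The first is at least $\exp(cd^{3/4})$, which exceeds $d^{1+H}$ when $d\ge\max\{C,H^2\}$. This proves the second claim. ∎

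### 7.5 Proof for Section 5

**Proof of Lemma 10.** Assign each added pair to a grid value $u$ at which it was not $u$-dependent on the current set. Such a pair is not $u$-dependent on any subset of that set either. So at most $d_E(\eta)$ pairs are assigned to each grid value, and $|\mathcal C|\le m$.

Since $Q^*\in\mathcal F$, we have $|\hat f-Q^*|\le2\xi+\eta\le3\xi$ on $\mathcal C$. Thus $\sum_{\mathcal C}(\hat f-Q^*)^2\le(\tau\xi)^2$. If $\tau\xi<H$, there is a grid value in $[\tau\xi,2\tau\xi]$, and so $|\hat f-Q^*|\le2\tau\xi$ at every covered pair. If $\tau\xi\ge H$, that inequality is trivial. A greedy action at a covered state therefore has gap at most $4\tau\xi$.

The proofs of Lemma 11 and Theorems 2 and 6 use no other property of the covers or the fits. ∎

## 8 Concluding Remarks

We characterized when a margin condition can replace the uniform gap under linear realizability of $Q^*$. A margin under each transition law suffices for every positive exponent, at a cost governed by $(dH^2)^{1/\alpha}$. A margin under each policy's state distribution only shortens the effective horizon from $H$ to $H/(1+\alpha)$.

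Two limitations remain. Our upper and lower bounds differ by a fixed polynomial under Condition 1, and in general by a logarithmic factor in the exponent under Conditions 2 and 3. Moreover, although the upper bounds do not depend on the number of actions, the hard instances use at least as many actions as the lower bound they establish. We have not determined the complexity for a fixed number of actions.
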